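\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\def\endprf{\hfill$\square$}
\def\col{\operatorname{col}}
\def\dist{\operatorname{dist}}
\def\ri{\operatorname{ri}}
\def\dom{\operatorname{dom}}
\def\tO{\tilde O}
\allowdisplaybreaks
\begin{document}

\title{Nonsmooth Constrained Resource Allocation over Reciprocal Unbalanced Digraphs with Unbounded Disconnection Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed resource allocation over digraphs that are only infinitely jointly strongly connected. Su, Li, Gupta and Chesi treated this setting for smooth, strictly convex costs without local constraints on weight-balanced graphs. We allow closed convex costs with local constraints. We assume Slater's condition, a nonempty bounded solution set, and closed sums of the constraint sets, as for compact or polyhedral sets. Weight balance is replaced by knowledge of out-degrees and by reciprocity: time splits into slots of bounded length in which every edge lies on a directed cycle. A deterministic event-triggered algorithm is shown to converge to the solution set and to the multiplier of least norm. It uses no identifiers, no network size and no gain that depends on the costs. Each node keeps four integers and a number of real variables proportional to the number of resources. We also give an asymptotic error bound in terms of connectivity epochs. It is subpolynomial, and becomes polynomial if a bound on the network size is known.
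\end{abstract}

\section{Introduction}
In distributed resource allocation, every node has a private cost and a private demand, and the network must meet the total demand at the least total cost. Economic dispatch is the standard example. There, capacity limits are hard constraints, cost curves often have kinks, and some nodes only act as relays. This work concerns such problems on networks that may stay disconnected for arbitrarily long.

Passivity is well suited to such networks, because a storage function decreases whichever links are active. Su, Li, Gupta and Chesi \cite{su} used it to design an event-triggered algorithm for infinitely jointly strongly connected, weight-balanced digraphs. Their costs have positive definite Hessians and Lipschitz gradients, there are no local constraints, and the coupling gain is limited by the Lipschitz constants. They name set constraints and weaker cost assumptions as future work. Related designs for uniformly jointly connected balanced digraphs appear in \cite{lch,lsl}. Wu and Lu \cite{wulu} allow infinite connectivity on undirected graphs, but the allocation problem on which their method iterates again has Lipschitz gradients.

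Methods for nonsmooth or constrained problems ask more of the network. Dual and primal decomposition have been analyzed for bounded intercommunication intervals \cite{falsone,doan} and for random graphs \cite{camisa}. An event-triggered method for jointly connected topologies is given in \cite{chai}. The recent algorithms \cite{kim,lsqw} need a connected graph at every step, and strongly convex or smooth costs, respectively. On unbalanced digraphs, push-sum methods use bounded intervals \cite{no} or, for averaging, slowly growing ones \cite{ops}. A remark in \cite[Sec.~VI]{zhu} suggests that eventual connectivity suffices for a subgradient method on undirected graphs. With a prescribed nonsummable step size this fails in general, since a node left alone long enough returns to its own minimizer. To our knowledge, no published method with states of fixed dimension handles general convex allocation under arbitrarily long disconnections.

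In this work, we remove smoothness, strict convexity and the cost-dependent gain from the convergence theorem of \cite{su}, and we admit local constraints, under the regularity conditions of Assumption~\ref{a:cost}. We also replace weight balance by reciprocity and knowledge of out-degrees. The resulting class of graphs contains both that of \cite{su} and all uniformly jointly strongly connected digraphs. A new algorithm is needed for this, since that of \cite{su} can fail for every choice of gains once one node is constrained.

The algorithm smooths the costs and gradually removes the smoothing. The difficulty is the pace, because an anonymous group of nodes cannot tell whether it is the whole network. We use a test that, in the limit, an isolated group keeps passing only if its net trade with the outside is zero. There are finitely many such self-sufficient configurations, and a contact between groups with different prices lowers the stored energy too much to be repeated indefinitely. The building blocks are known: push-sum \cite{kempe} and its dual interpretation \cite{pang}, relative triggering \cite{su}, Mazurkiewicz's renumbering of anonymous nodes \cite{maz}, and logical time \cite{lamport}. The test and the argument based on it are the new parts. Anonymous networks can also be handled by exchanging whole histories \cite{vig}, but the messages then grow with time.

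Section~\ref{s:pre} formulates the problem. Section~\ref{s:main} develops the algorithm and states the main result, Theorem~\ref{t:main}. Section~\ref{s:ex} gives three counterexamples that explain the design, and Section~\ref{s:con} concludes. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Formulation}\label{s:pre}
\textbf{Notation} The node set is $\mathcal I=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, and $\col$ stacks vectors. For local data and states, a subscript $S\subseteq\mathcal I$ denotes the sum over $S$, as in $d_S=\sum_{i\in S}d_i$. The samples are $k=0,1,\dots$, and step $k$ leads from $k$ to $k+1$. The steps of an interval $[k_0,k_1]$ are $k_0,\dots,k_1-1$.

\textbf{Convex function} We write $\ri$ for the relative interior and use four facts from \cite{rock}. The relative interior of a sum of convex sets is the sum of their relative interiors (Cor.~6.6.2). A point of a convex set is relatively interior if and only if every linear function maximized there is constant on the set (Cor.~11.6.2). If one sublevel set of a closed convex function is nonempty and bounded, then all are bounded (Cor.~8.7.1). A convex program with affine constraints and finite value has a Lagrange multiplier if some feasible point lies in the relative interior of the objective's domain (Thm.~28.2).

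\textbf{Algebraic graph theory} An edge $(j,i)$ of $\mathcal G(k)$ lets $j$ send to $i$ and has weight $a_{ij}(k)>0$. Other weights are zero, and $d^i_{out}(k)=\sum_ja_{ji}(k)$. The graph of an interval is the union of the graphs of its steps. Components are weakly connected components. The sequence is \emph{infinitely jointly strongly connected} if the edges that occur infinitely often form a strongly connected digraph. Time then splits greedily into \emph{epochs}, the shortest consecutive intervals with strongly connected graphs. The sequence is \emph{reciprocal} if, for some $B$, time splits into consecutive \emph{slots} of at most $B$ steps such that every component of the graph of a slot is strongly connected.

\textbf{Problem formulation} Node $i$ knows $d_i\in\mathbb R^m$ and a cost $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, whose domain is its local constraint. Let $X_i$ be the closure of $\dom f_i$. The problem is
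\begin{equation}\label{e:prob}
F^*=\min_x\ \sum_{i}f_i(x_i)\quad\text{s.t.}\quad\sum_ix_i=d_{\mathcal I}.
\end{equation}

\begin{assum}\label{a:cost}
Each $f_i$ is closed, proper and convex, and $d_{\mathcal I}\in\sum_i\ri X_i$. The solution set $\mathcal X^*$ is nonempty and bounded. Every partial sum $X_S=\sum_{i\in S}X_i$ is closed.
\end{assum}

The last condition holds if each $X_i$ is compact or polyhedral. The solvable problems of \cite{su} satisfy the assumption with $X_i=\mathbb R^m$.

\begin{assum}\label{a:graph}
The sequence $\mathcal G(k)$ is infinitely jointly strongly connected and reciprocal. Its nonzero weights are at least some $\underline a>0$, and $d^i_{out}(k)\le1/2$. Node $i$ knows its incoming weights and $d^i_{out}(k)$.
\end{assum}

The nodes know neither $B$ nor the slots, and epochs may be arbitrarily long. Balanced graphs are reciprocal with $B=1$, and there $d^i_{out}$ is the weighted in-degree. Bounded weights can be scaled to meet the bound $1/2$. The lower bound $\underline a$ is not written in \cite{su}, but some such condition is needed there too, since small summable weights move little resource. On any digraph, a sender with $n$ out-neighbors can use the weight $1/(2n)$, and then all conditions on the weights hold.

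\section{Main Results}\label{s:main}
\subsection{Regularized dual problems of subnetworks}
Let $g_i$ be closed proper convex functions and let $c_i\in\mathbb R^m$. For nonempty $S\subseteq\mathcal I$ consider
\begin{equation}\label{e:sub}
F_S=\min_x\ \sum_{i\in S}g_i(x_i)\quad\text{s.t.}\quad\sum_{i\in S}x_i=d_S.
\end{equation}
Its multiplier set $\Lambda_S$ consists of all $\lambda$ with
\[
\sum_{i\in S}[g_i(x_i)+\lambda^T(d_i-x_i)]\ge F_S\quad\text{for all }x.
\]
Call $S$ \emph{regular} if \eqref{e:sub} has a solution of finite cost and a multiplier. In that case let $\lambda_S$ be the projection of $c_S/|S|$ onto $\Lambda_S$, and put $H_S=\lambda_S^Tc_S-\frac{|S|}2\|\lambda_S\|^2$. We write $\lambda^*$ for the multiplier of \eqref{e:prob} of least norm.

For $0<\mu\le1$ define
\begin{equation}\label{e:psi}
\psi_i(w)=\max_x\Big\{w^T(x-d_i-\mu c_i)-\mu g_i(x)-\tfrac{\mu^3}2\|x\|^2\Big\}.
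\end{equation}
This function is convex and has a $\mu^{-3}$-Lipschitz gradient. Let $\Phi_S(\mu)$ be the maximum of $-\sum_{i\in S}\psi_i(w)-\frac{|S|}2\|w\|^2$, and let $\pi_S(\mu)$ be the maximizer.

\begin{lem}\label{l:reg}
If $S$ is regular, then as $\mu\to0$,
\[
\pi_S(\mu)/\mu\to\lambda_S,\qquad\Phi_S(\mu)=\mu F_S+\mu^2H_S+o(\mu^2).
\]
\end{lem}
\textbf{Proof.} At $w=\mu\lambda$ the maximized function equals $\mu G_\mu(\lambda)+\mu^2h(\lambda)$, where $h(\lambda)=\lambda^Tc_S-\frac{|S|}2\|\lambda\|^2$ and
\[
G_\mu(\lambda)=\min_x\sum_{i\in S}\Big[g_i(x_i)+\tfrac{\mu^2}2\|x_i\|^2+\lambda^T(d_i-x_i)\Big].
\]
We have $G_\mu(\lambda_S)\ge F_S$. Inserting a solution of \eqref{e:sub} gives $G_\mu\le F_S+O(\mu^2)$ uniformly in $\lambda$. So $\lambda^\mu=\pi_S(\mu)/\mu$ satisfies
\[
\mu F_S+\mu^2h(\lambda_S)\le\Phi_S(\mu)\le\mu F_S+\mu^2h(\lambda^\mu)+O(\mu^3).
\]
Hence $\lambda^\mu$ is bounded and $G_\mu(\lambda^\mu)\to F_S$. Every cluster point therefore lies in $\Lambda_S$ and has $h\ge h(\lambda_S)$, so it equals $\lambda_S$. The expansion follows. \endprf

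\subsection{Passivity-based event-triggered exchange}
Node $i$ holds a \emph{mass} $\omega_i$, initially $1$. In a \emph{channel} it also holds a vector $q_i$, initially $0$, and a convex function $\psi_i$ with $L$-Lipschitz gradient, $L\ge1$. Its \emph{output} $w_i$ is the maximizer in the storage function
\begin{equation}\label{e:V}
V_i=\max_w\Big\{w^Tq_i-\psi_i(w)-\tfrac{\omega_i}2\|w\|^2\Big\}.
\end{equation}
Thus $q_i=\nabla\psi_i(w_i)+\omega_iw_i$, and for every $\pi$,
\begin{align}
\tfrac{\omega_i}2\|w_i-\pi\|^2&\le V_i-\pi^Tq_i+\psi_i(\pi)+\tfrac{\omega_i}2\|\pi\|^2\nonumber\\
&\le\tfrac{L+\omega_i}2\|w_i-\pi\|^2.\label{e:sand}
\end{align}
At unit mass, adding $u$ to $q_i$ raises $V_i$ by at most $w_i^Tu+\frac12\|u\|^2$. So the node is input feed-forward passive with index $-1/2$, whatever its cost.

Let $\hat\omega_i$ and $\hat w_i$ be the values last broadcast. Put $b_{ij}=a_{ij}(k)\hat\omega_j$, $b_i^{in}=\sum_jb_{ij}$ and $b_i^{out}=d^i_{out}(k)\hat\omega_i$. With $+$ marking the next sample, the update is
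\begin{equation}\label{e:flow}
\begin{aligned}
\omega_i^+&=\omega_i+b_i^{in}-b_i^{out},\\
q_i^+&=q_i+\textstyle\sum_jb_{ij}\hat w_j-b_i^{out}\hat w_i.
\end{aligned}
\end{equation}
These are sampled integrators with a zero-order hold.

Node $i$ broadcasts $\hat\omega_i=3\omega_i/4$ initially and whenever $\hat\omega_i\notin[\omega_i/2,\omega_i]$. It broadcasts $\hat w_i=w_i$ initially and whenever the inequality
\begin{equation}\label{e:trig}
(b_i^{in}+b_i^{out})\|\hat w_i-w_i\|^2\le\tfrac1{64}\textstyle\sum_jb_{ij}\|\hat w_j-\hat w_i\|^2
\end{equation}
fails. A broadcast may cause others within the same sample. A node that has just broadcast satisfies \eqref{e:trig}, so each node does so at most once per sample and channel. Afterwards \eqref{e:trig} holds everywhere and \eqref{e:flow} is applied. As in \cite{su}, a new out-neighbor is given the last broadcast values. Periodic communication, $\hat w_i=w_i$, is also covered by the analysis. On balanced graphs $\omega_i\equiv1$.

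\begin{lem}\label{l:mass}
Under Assumption~\ref{a:graph}, $q_{\mathcal I}=0$, $\omega_{\mathcal I}=N$ and $\omega_i\ge\underline\omega:=(\underline a/2)^{BN}$ at all times.
\end{lem}
\textbf{Proof.} The sums are conserved by \eqref{e:flow}. The lower bound is the usual argument for cut-balanced chains, cf.\ \cite{touri}. Let $\gamma=(\underline a/2)^B$. In a step, a node keeps at least half its mass and sends at least the fraction $\underline a/2$ along each outgoing edge.

We claim that $\omega_S\ge\gamma^{N-|S|}$ at slot boundaries for all nonempty $S$. This holds initially. If $S$ is a union of components of a slot, $\omega_S$ is unchanged in that slot. Otherwise some edge $(j,i)$ of the slot enters $S$. Then at least the fraction $\gamma$ of $\omega_{S\cup\{j\}}$ ends in $S$, which proves the claim. Within a slot, a node keeps at least the fraction $\gamma$ of its mass. \endprf

Define the \emph{dissipation} $D(k)$ as the sum of $\|w_j(k)-w_i(k)\|^2$ over the edges $(j,i)$ of $\mathcal G(k)$. Let $D_U$ be its sum over the steps of an interval $U$.

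\begin{thm}\label{t:pass}
Under Assumption~\ref{a:graph}, suppose that the functions $\psi_i$ of a channel are fixed on an interval $U$. There are constants $\eta,C>0$, depending only on $N$, $B$ and $\underline a$, with the following properties.

(a) Step $k$ of $U$ decreases $\sum_iV_i$ by at least $\eta D(k)$. It does not increase $\sum_{i\in S}V_i$ if no edge enters or leaves $S$.

(b) If $i$ and $j$ lie in one component of the graph of $U$, with $i=j$ allowed, then
\[
\|w_i(k)-w_j(k')\|\le CL^{N/2}\sqrt{D_U}\quad\text{for all }k,k'\in U.
\]
\end{thm}
\textbf{Proof.} See the Appendix. \endprf

The bound in (b) does not depend on the length of $U$.

\subsection{Self-paced smoothing}
The nodes share a nonincreasing sequence $\mu_r\in(0,1]$, $r\ge1$, that tends to zero. Put $\epsilon_r=r^{-1/5}$ and $\sigma_r=(-1)^r$. Node $i$ has an integer \emph{counter} $t_i$ and is in \emph{round} $r_i=1+\lfloor\sqrt{t_i}\rfloor$. It runs three channels, marked by superscripts, with one common mass.

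Channels 1 and 2 use \eqref{e:psi} with $\mu=\mu_{r_i}$ and
\[
(g_i^1,c_i^1)=(f_i,0),\qquad(g_i^2,c_i^2)=(\dist(\cdot,X_i),\,d_i-x_i^\circ),
\]
where $x_i^\circ$ is any point of $\ri X_i$. By Fenchel duality, each costs one proximal step:
\begin{equation}\label{e:prox}
V_i=\min_x\Big\{\mu g_i(x)+\tfrac{\mu^3}2\|x\|^2+\tfrac{\|d_i+\mu c_i+q_i-x\|^2}{2\omega_i}\Big\}.
\end{equation}
If $x_i$ is the minimizer, then $\omega_iw_i=d_i+\mu c_i+q_i-x_i$. Define the \emph{net trade}
\begin{equation}\label{e:s}
s_i=q_i+(1-\omega_i)w_i=\nabla\psi_i(w_i)+w_i.
\end{equation}
The node's estimates are $x_i^1$ and $\lambda_i=w_i^1/\mu_{r_i}$. Channel 2 serves to exclude groups whose demand lies on the relative boundary of their capacity, since such groups may have no multiplier.

Node $i$ keeps a record $v_i\in\mathbb R^{2m}$. It \emph{refreshes} the record to $\col(s_i^1,s_i^2)$ initially, and as soon as the two are more than $\epsilon_{r_i}$ apart. Channel 3 uses the linear function $\psi_i^3(w)=-\sigma_{r_i}w^T\col(v_i,1)$, so that
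\begin{equation}\label{e:audit}
\omega_iw_i^3=q_i^3+\sigma_{r_i}\col(v_i,1),\qquad V_i^3=\tfrac{\omega_i}2\|w_i^3\|^2.
\end{equation}
With $\xi=\col(\mathbf0_{2m},1)$, the node is \emph{ready} if
\[
\|w_i^3-\sigma_{r_i}\xi\|\le2\epsilon_{r_i}.
\]
An isolated group conserves its total of $q^3$. It can therefore settle in a ready state for both signs only if its net trade is close to zero and its mass is close to its size.

The nodes advance their counters in turn. Node $i$ stores a number of ranks $p_i$, a rank $\rho_i$ and its next turn $\tau_i$, with $(p_i,t_i,\rho_i,\tau_i)=(1,0,0,0)$ initially. It broadcasts $(p_i,t_i)$ whenever this pair changes. In each step it applies \eqref{e:flow} to the three channels and then the following rules.
\begin{itemize}
\item[C1] Replace $(p_i,t_i)$ by the lexicographic maximum of this pair and the pairs that the in-neighbors held at the start of the step. If $p_i$ has increased, set $\tau_i=\rho_i$.
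\item[C2] If $t_i>\tau_i$, another node has taken this node's turn. Set $\rho_i=\tau_i=p_i$, and then $(p_i,t_i)=(p_i+1,0)$.
\item[C3] If instead $t_i=\tau_i$ and the node was ready at the start of the step, it \emph{ticks}: add $1$ to $t_i$ and $p_i$ to $\tau_i$.
\end{itemize}
Rule C2 adapts the renumbering idea of \cite{maz}. Ranks need not become distinct, and the proof does not assume that they do.

\begin{lem}\label{l:count}
Under Assumptions~\ref{a:cost} and~\ref{a:graph}, the following hold from some time on.

(a) All $p_i$ equal a constant $p\le N$. Each $t_i$ is nondecreasing and grows by at most $N$ per step. An edge $(j,i)$ at step $k$ gives $t_i(k+1)\ge t_j(k)$. Node $i$ ticks in every interval in which $t_i$ grows by at least $N$.

(b) Every $t_i$ tends to infinity.
\end{lem}
\textbf{Proof.} See the Appendix. \endprf

\subsection{Convergence}
\begin{thm}\label{t:main}
There is an absolute constant $\theta>0$ with the following property. Let Assumptions~\ref{a:cost} and~\ref{a:graph} hold, and let
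\begin{equation}\label{e:mu}
\limsup_{r\to\infty}\ r\,(\mu_r/\mu_{r+1}-1)<\theta/N.
\end{equation}
Then $x_i^1(k)\in\dom f_i$ for all $i$ and $k$, and
\[
\dist(x^1(k),\mathcal X^*)\to0,\qquad\lambda_i(k)\to\lambda^*\quad\text{for all }i.
\]
Moreover, if $n$ epochs are completed by time $k$, then as $k\to\infty$,
\begin{equation}\label{e:rate}
\Big|\sum_if_i(x_i^1)-F^*\Big|+\Big\|\sum_ix_i^1-d_{\mathcal I}\Big\|=O(\mu_{\lceil n^{1/3}\rceil}).
\end{equation}
The implied constant may depend on the problem, the sequence $\mu_r$ and the graph sequence.
\end{thm}
\textbf{Proof.} See the Appendix. \endprf

\begin{rem}
The choice $\mu_r=\exp(-\sqrt{\ln r})$ satisfies \eqref{e:mu} for every $N$. It needs no global information and gives the error $O(\exp(-\sqrt{(\ln n)/3}))$. If a bound $\bar N\ge N$ is known, $\mu_r=r^{-\theta/(2\bar N)}$ gives $O(n^{-\theta/(6\bar N)})$.
\end{rem}

\begin{rem}
The generality has a price. A full broadcast contains $4m+2$ reals and two integers, against $m$ reals in \cite{su}, and the counter is unbounded. The rate is slow and only asymptotic. Sampling excludes Zeno behavior, but we prove no further bound on the number of broadcasts.
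\end{rem}

\section{Examples}\label{s:ex}
In the following examples $m=1$, and $d_i=0$ unless stated otherwise.

\textbf{A constraint defeats the algorithm of \cite{su}.} That algorithm is
\[
\dot\lambda_i=-\alpha(h_i(\lambda_i)-d_i)-\gamma_i,\quad\dot\gamma_i=\beta\textstyle\sum_ja_{ij}(\bar\lambda_i-\bar\lambda_j),
\]
with $\sum_i\gamma_i(0)=0$. Bars denote held samples, and $h_i(\lambda)$ minimizes $f_i(x)-\lambda x$. Fix any gains and sampling period. Let $f_1=\frac12(x-1)^2$ and $f_3=\frac12(x+1)^2$, and let node 2 be constrained to $x_2=0$. Then $\lambda^*=0$, and convergence requires $\gamma_1\to-\alpha$.

While only the undirected link $\{1,2\}$ is present, these two nodes run the algorithm on a two-node problem with total demand $-(\gamma_1+\gamma_2)/\alpha$. The same holds for $\{2,3\}$. Either the multipliers fail to converge to the optimum in one of these two-node problems, or holding either link drives $\gamma_2=-\dot\lambda_2$ to zero. In the latter case, start from $\gamma=0$, alternate the links, and end phase $n\ge1$ when $|\gamma_2|\le\alpha2^{-n-1}$. Then $|\gamma_1|\le\alpha/2$ at the end of every phase, so the algorithm fails.

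\textbf{Smoothing cannot follow a timetable.} Run channel 1 with periodic communication and any prescribed $\mu(k)\to0$ in place of $\mu_{r_i}$. Take $f_1=|x-1|$ and $f_2=|x+1|$, so that $x_1^*=1$. While $|q_i|\le1$ we have $|x_i|\le1$ and $|w_i|\le2\mu(k)$. Let the link have weight $1/2$ in both directions, at infinitely many times $k_n$ with $\sum_n\mu(k_n)\le1/4$. Then $|q_1|\le1/2$ forever, and $x_1=q_1-w_1$ does not tend to $1$.

\textbf{Reciprocity cannot simply be dropped.} Take four nodes with costs $\frac12(x-x_i^*)^2$, where $x^*=(1,1,-1,-1)$. Convergence of our algorithm would imply $Q:=q_1^1+q_2^1\to2$, starting from $Q=0$. Use one edge per step.

If node 2 hears nothing and sends at every step, the amounts it sends do not depend on whether node 1 or node 3 receives them. If these amounts come arbitrarily close to zero, deliver one tiny amount to node 3 and the earlier ones to node 1. Otherwise infinitely many have one sign and are bounded away from zero. Deliver enough of those to node 3, at least one, to make $|Q-2|\ge2$, and deliver the others to node 1. Treat node 4 in the same way, with nodes 3 and 1 as receivers.

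Alternate these phases and insert the edges $(1,2)$ and $(3,4)$ between them. The cycle $1\to2\to3\to4\to1$ then recurs. If the tiny amounts total at most $1$, then $|Q-2|\ge1$ after every phase. The argument applies to any deterministic scheme that must move the resource by such conservative transfers to unknown receivers.

\section{Conclusion}\label{s:con}
Under Assumptions~\ref{a:cost} and~\ref{a:graph}, anonymous nodes with states of fixed dimension can solve nonsmooth, constrained resource allocation through arbitrarily long disconnections and without weight balance. This answers the question on constraints and cost assumptions in \cite{su} under those assumptions. A polynomial rate without knowledge of the network size remains open here, as do delays and packet losses.

\appendices
\section*{Proof of Theorem~\ref{t:pass}}
(a) Let $\hat D_i=\sum_jb_{ij}\|\hat w_j-\hat w_i\|^2$. Omitting the index $i$, put
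\[
u=\textstyle\sum_jb_{ij}(\hat w_j-\hat w_i),\quad\Delta=b^{in}-b^{out},\quad e=\hat w-w.
\]
Then $q^+-q=u+\Delta\hat w$. The function maximized in $V^+$ is $\omega^+$-strongly concave, and its gradient at $w$ is $u+\Delta e$. Hence
\begin{align*}
V^+-V&\le w^T(u+\Delta\hat w)-\tfrac\Delta2\|w\|^2+\tfrac{\|u+\Delta e\|^2}{2\omega^+}\\
&=\Big[\hat w^Tu+\tfrac\Delta2\|\hat w\|^2\Big]+\frac{\|u\|^2-2\omega e^Tu-\omega\Delta\|e\|^2}{2\omega^+}.
\end{align*}
Over a set $S$ that no edge enters or leaves, the brackets sum to $-\frac12\sum_{i\in S}\hat D_i$. Cauchy--Schwarz and \eqref{e:trig} give
\[
\|u\|^2\le b^{in}\hat D_i,\quad|e^Tu|\le\hat D_i/8,\quad-\Delta\|e\|^2\le\hat D_i/64.
\]
Since $\omega^+-b^{in}\ge\omega/2$, we obtain
\[
\sum_{i\in S}(V_i^+-V_i)\le\sum_{i\in S}\frac{\omega_i}{2\omega_i^+}\Big(-\frac12+\frac14+\frac1{64}\Big)\hat D_i.
\]
By \eqref{e:trig}, $\sum_{i,j}b_{ij}\|w_j-w_i\|^2\le4\sum_i\hat D_i$. Also $b_{ij}\ge\underline a\,\underline\omega/2$ on edges, and $\underline\omega\le\omega_i\le N$. This proves (a).

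(b) We follow the components as they merge, as in \cite[Lemma~2]{wulu}. For each step of $U$, form the components of the union of the graphs of $U$ up to and including that step. This partition takes at most $N$ values, which cut $U$ into at most $N$ segments.

Let $S$ be a class on one segment. There $q_S$ and $\omega_S$ are constant. So are the maximum and the maximizer $\pi^S$ of
\[
\pi^Tq_S-\textstyle\sum_{i\in S}\psi_i(\pi)-\tfrac{\omega_S}2\|\pi\|^2.
\]
Let $E_S$ be $\sum_{i\in S}V_i$ minus this maximum. By (a), $E_S$ does not increase on the segment. By \eqref{e:sand}, for every $\pi$,
\[
\tfrac{\underline\omega}2\sum_{i\in S}\|w_i-\pi^S\|^2\le E_S\le\tfrac{L+N}2\sum_{i\in S}\|w_i-\pi\|^2.
\]
Let $E^h$ be the sum of the $E_S$ at the start of segment $h$. Put $E^0=0$, which corresponds to singletons.

At the start of segment $h$, outputs in one old class differ by $O(\sqrt{E^{h-1}})$. The new classes are old classes joined by edges of the current step, across which outputs differ by at most $\sqrt{D_U}$. Thus $E^h=O(L(E^{h-1}+D_U))$, and so $E^h=O(L^ND_U)$. Each output moves by $O(\sqrt{E^h})$ in segment $h$. This proves (b) for $i=j$, and chaining along edges gives the general case. Only \eqref{e:flow}, the triggering conditions and the bounds on masses and weights were used. \endprf

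\section*{Proof of Lemma~\ref{l:count}}
(a) The rules preserve
\begin{equation}\label{e:inv}
0\le\rho_i<p_i,\quad\tau_i\equiv\rho_i\ (\mathrm{mod}\ p_i),\quad t_i\le\tau_i<t_i+p_i.
\end{equation}
Label a tick by the pair $(p_i,\tau_i)$ just before it. A node's current pair $(p_i,\tau_i)$ is lexicographically larger than the labels of its past ticks.

Suppose that a node of rank $\rho$ executes C2. It has seen a counter above $\tau_i$ paired with $p_i$, so a tick labeled $(p_i,\tau_i)$ was made earlier. By \eqref{e:inv}, its author then had rank $\rho$. Hence nobody leaves rank $\rho$ before a tick is made under that rank. Afterwards, an author of the largest label made under rank $\rho$ cannot leave until a larger one is made. So a rank that has been taken is never vacant.

A value $p>1$ first arises when a node takes rank $p-1$. The ranks $0,\dots,\max_ip_i-1$ are therefore all occupied, and $\max_ip_i\le N$. By connectivity all nodes eventually hold the final maximum $p$, and then C2 is never executed. The remaining claims follow from C1 and \eqref{e:inv}, since $\tau_i$ now changes only by ticks.

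(b) By connectivity, either all counters diverge or all are eventually equal to a constant $t$. Suppose the latter, and let $r$ be the round. In channels 1 and 2 the $\psi_i$ are then fixed and $V_i\ge-\psi_i(0)$, so the total dissipation is finite. Theorem~\ref{t:pass}(b), applied to late intervals, shows that in each channel the outputs converge to a common limit. By \eqref{e:s} each $s_i$ converges, and $s_{\mathcal I}=\sum_i(1-\omega_i)w_i\to0$.

Refreshes therefore stop, with $\|v_{\mathcal I}/N\|\le\epsilon_r$. The same argument now applies to channel 3. By \eqref{e:audit} its common limit is $\sigma_r\col(v_{\mathcal I}/N,1)$, so all nodes become ready. A node of rank $t\bmod p$ has $\tau_i=t$ by \eqref{e:inv}. It ticks, which is a contradiction. \endprf

\section*{Proof of Theorem~\ref{t:main}}
We start at a slot boundary after which Lemma~\ref{l:count} applies. Constants may depend on the run, but not on time or round.

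\textbf{Step 1: Rescheduling.} Separated groups may have very different counters. We first reorder the run to remove this.

An \emph{event} is a slot together with a component of its graph. Its nodes evolve independently of all other nodes during that slot. So events may be executed one at a time, with the other nodes frozen, in any order that respects the order at each node. Every node passes through the same sequence of states as before.

A counter grows by at most $BN$ in a slot, and the component of an event is strongly connected. By Lemma~\ref{l:count}(a), all counter values in an event lie in an interval of length $BN^2$.

Say that $e'$ precedes $e$ if a chain of events in increasing slots leads from $e'$ to $e$, with consecutive events sharing a node. We allow $e'=e$. The \emph{height} of $e$ is the largest counter value in the events that precede it. A shortest chain uses each node as a link at most once, so it has at most $N+1$ events. Since counters are nondecreasing, every counter value in $e$ is within $M=(N+1)BN^2$ of its height.

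Execute the events in order of height, breaking ties by slot. This respects the order at each node, and each height has finitely many events by Lemma~\ref{l:count}(b). Consider an event of height $h$, late enough that every node has acted. During it, each counter is a value in an event of height at most $h$, and also in an event of height at least $h$. All counters therefore lie in $[h-M,h]$.

Steps 2--6 refer to the rescheduled run. Lemma~\ref{l:mass}, Theorem~\ref{t:pass}, the single-node claims of Lemma~\ref{l:count} and infinite joint connectivity remain valid in it.

Round $r$ contains $2r-1$ counter values. For large $r$, the times at which all nodes are in round $r$ thus form an interval $I_r$, whose first time we call $k_r$. Whenever the least counter grows by $M+N$, every node ticks. Hence $I_r$ contains $\Omega(r)$ consecutive \emph{tours}, meaning intervals in which every node ticks. Let $W_r$ be the interval from $k_r$ to the end of $I_{r+1}$. Each node changes round exactly once in $W_r$.

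\textbf{Step 2: Bounds.} Write $\tO(a)$ for $O(\mu_r^{-cN}a)$, where $r$ is the current round and $c$ is an absolute constant. Condition \eqref{e:mu} gives
\[
\mu_r/\mu_{r+1}=1+O(1/r),\qquad\mu_r^{-1}=O(r^{\theta/N}).
\]
Only finitely many values of $c$ occur below. Choose $\theta$ so small that $\mu_r^{-cN-2}=O(r^{1/100})$ for all of them.

Consider channel 1 or 2. Let $A(x,\mu)$ be the objective in \eqref{e:prox} plus $C_1/\mu$, and let $y=d_i+\mu c_i+q_i-x$. Since $g_i$ has an affine minorant, a large $C_1\ge\|c_i\|^2/\underline\omega$ gives
\[
A\ge\mu|g_i(x)|+\tfrac{\mu^3}4\|x\|^2+\tfrac{\|y\|^2}{2\omega_i}+\tfrac{C_1}{2\mu}.
\]
It follows that, for $x\in\dom g_i$,
\[
|\mu\,\partial_\mu A|=\Big|\mu g_i(x)+\tfrac32\mu^3\|x\|^2+\tfrac{\mu c_i^Ty}{\omega_i}-\tfrac{C_1}\mu\Big|\le6A.
\]
Lowering $\mu$ to $\mu'$ therefore multiplies $A$, and its minimum $V_i+C_1/\mu$, by a factor between $(\mu'/\mu)^6$ and $(\mu/\mu')^6$. The exchange does not increase the sum of these minima. The sum is thus $O(\prod_i\mu_{r_i}^{-6})=\tO(1)$. Consequently $V_i$, $x_i$, $w_i$, $q_i$, $s_i$ and $v_i$ are all $\tO(1)$.

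A change of round alters $V_i$ by $\tO(1/r)$. Since $A$ is $1/N$-strongly convex in $x$, it alters $x_i$, $w_i$ and $s_i$ by $\tO(r^{-1/2})$. By Theorem~\ref{t:pass}(a), the dissipation on $[k_r,k_{2r}]$ is $\tO(1)$. In the rest of this step and in the definition of quiet rounds, $D$ is the sum for channels 1 and 2.

Cut an interval $U\subseteq W_r$ at the changes of round, and apply Theorem~\ref{t:pass}(b) with $L=O(\mu_r^{-3})$ to each piece. Chaining along edges and using \eqref{e:s}, we obtain
\begin{equation}\label{e:disp}
\|w_i(k)-w_j(k')\|+\|s_i(k)-s_i(k')\|=\tO(\sqrt{D_U}+r^{-1/2})
\end{equation}
for $k,k'\in U$ and $i,j$ in one component of the graph of $U$.

Between two refreshes in $W_r$, the vector $\col(s_i^1,s_i^2)$ moves by more than $\epsilon_{r+1}$. By \eqref{e:disp}, the number of refreshes of a node in $W_r$ is at most
\begin{equation}\label{e:refresh}
1+\tO(r^{2/5}D_{W_r}).
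\end{equation}
The exchange does not increase $(\sum_iV_i^3)^{1/2}$. A refresh or a change of sign adds $\tO(1)$ to it. Summing \eqref{e:refresh} over rounds gives $w_i^3=O(r^2)$.

\textbf{Step 3: Quiet rounds.} Call $r$ \emph{quiet} if $D_{W_r}\le r^{-1/2}$. Each step lies in at most two of the intervals $W_r$. For large $r$ there is thus a quiet round in $(r,r+r^{2/3}]$, since otherwise the dissipation on $[k_r,k_{2r}]$ would be $\Omega(r^{1/6})$.

Let $r$ be large and quiet, and let $\mathcal P_r$ be the partition into components of the graph of $W_r$. By \eqref{e:refresh}, each node refreshes at most once in $W_r$. So $I_r$ contains $\Omega(r)$ consecutive tours without a refresh. On them,
\[
E=\tfrac12\textstyle\sum_i\omega_i\|w_i^3-\sigma_r\xi\|^2
\]
differs from $\sum_iV_i^3$ by a constant, by \eqref{e:audit}. Every node is ready at some time of each tour. Theorem~\ref{t:pass} with $L=1$ therefore gives, for each such tour,
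\[
E_{\rm end}\le C\epsilon_r^2+C(E_{\rm start}-E_{\rm end}).
\]
This is a contraction up to $O(\epsilon_r^2)$, and initially $E=O(r^4)$. Hence at some $k'\in I_r$ all nodes have $w_i^3=\sigma_r\xi+O(\epsilon_r)$. Likewise, at some $k''\in I_{r+1}$ all have $w_i^3=-\sigma_r\xi+O(\epsilon_r)$.

For $S\in\mathcal P_r$, both $q_S^3$ and $\omega_S$ are constant on $W_r$. Sum \eqref{e:audit} over $S$ at $k'$ and at $k''$, and subtract. This gives
\[
v_S(k')+v_S(k'')=O(\epsilon_r),\qquad\omega_S-|S|=O(\epsilon_r).
\]
By the refresh rule and \eqref{e:disp}, $s_S(k_r)=O(\epsilon_r)$ in channels 1 and 2.

Fix one of these channels and consider time $k_r$. By \eqref{e:disp}, the outputs in $S$ are within $\tO(r^{-1/4})$ of one of them, say $w$. The two expressions in \eqref{e:s} then yield
\[
q_S=\tO(r^{-1/5}),\qquad\textstyle\sum_{i\in S}\nabla\psi_i(w)+|S|w=\tO(r^{-1/5}).
\]
By strong concavity, $w=\pi_S(\mu_r)+\tO(r^{-1/5})$. Now apply \eqref{e:sand} with $\pi=\pi_S(\mu_r)$. We conclude that at time $k_r$, for $i\in S\in\mathcal P_r$, the four quantities
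\begin{equation}\label{e:quiet}
\omega_S-|S|,\quad q_S,\quad w_i-\pi_S(\mu_r),\quad\sum_{j\in S}V_j-\Phi_S(\mu_r)
\end{equation}
are $\tO(r^{-1/5})$, and hence $o(\mu_r^2)$.

\textbf{Step 4: All groups reach the same price.} Call a partition \emph{recurrent} if it equals $\mathcal P_r$ for infinitely many quiet $r$. For every large quiet $r$, $\mathcal P_r$ is recurrent. Fix channel 1 or 2. In this step, suppose that all classes of recurrent partitions are regular for that channel.

Let $r<r'$ be consecutive large quiet rounds. Write $\mu=\mu_r$, and let $F$ and $H$ be the sums of $F_S$ and $H_S$ over $S\in\mathcal P_r$. Define $F'$ and $H'$ similarly for $r'$. On $[k_r,k_{r'}]$ we have $\mu_{r_i}=\mu(1+O(r^{-1/3}))$, and the changes of round add $\tO(r^{-1/3})=o(\mu^2)$ to $\sum_iV_i$. Lemma~\ref{l:reg}, \eqref{e:quiet} and Theorem~\ref{t:pass}(a) give, for $k$ in this interval,
\begin{equation}\label{e:upper}
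\sum_iV_i(k)+\eta D_{[k_r,k]}\le\mu F+\mu^2H+o(\mu^2).
\end{equation}
At $k=k_{r'}$ the sum on the left is $\mu F'+\mu^2H'+o(\mu^2)$. There are finitely many partitions, so for large $r$ we get $(F',H')\le(F,H)$ lexicographically. The pair is therefore eventually constant, and then
\begin{equation}\label{e:small}
D_{[k_r,k_{r'}]}=o(\mu^2).
\end{equation}

For $i\in S\in\mathcal P_r$, put $\ell_i=\lambda_S$ and
\begin{align*}
G_i&=\min_x\{g_i(x)+\ell_i^T(d_i-x)\},\\
\delta_i(x)&=g_i(x)+\ell_i^T(d_i-x)-G_i\ge0.
\end{align*}
Then $\sum_iG_i=F$. Completing the square in \eqref{e:prox} gives
\begin{align*}
V_i\ge{}&\mu_{r_i}\big(G_i+\ell_i^Tq_i\big)+\mu_{r_i}^2\big(\ell_i^Tc_i-\tfrac{\omega_i}2\|\ell_i\|^2\big)\\
&+\mu_{r_i}\delta_i(x_i)+\tfrac{\omega_i}2\|w_i-\mu_{r_i}\ell_i\|^2.
\end{align*}
In the first line, replacing $\mu_{r_i}$ by $\mu$ costs $o(\mu^2)$.

Call an edge \emph{crossing} if its ends have different $\ell_i$. Up to the start of the first step with a crossing edge, the sums $\sum_i\ell_i^Tq_i$ and $\sum_i(\omega_i-1)\|\ell_i\|^2$ keep their values from time $k_r$. These are $o(\mu^2)$ by \eqref{e:quiet}. Comparison with \eqref{e:upper} shows that, up to that time,
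\begin{equation}\label{e:node}
w_i=\mu_{r_i}\ell_i+o(\mu_{r_i}),\qquad\delta_i(x_i)=o(\mu_{r_i}).
\end{equation}
The $\lambda_S$ take finitely many values. So a first crossing edge would dissipate $\Omega(\mu^2)$, contrary to \eqref{e:small}. Hence there is none, and \eqref{e:node} holds on all of $[k_r,k_{r'}]$.

At $k_{r'}$, \eqref{e:quiet} and Lemma~\ref{l:reg} now show that $\mathcal P_{r'}$ gives the same vectors $\ell_i$. These vectors are thus eventually fixed, and no later edge is crossing. By connectivity they all equal one vector $\ell$. In particular, $\lambda_S=\ell$ for every class $S$ of every recurrent partition.

Juxtapose solutions of \eqref{e:sub} for the classes of such a partition. The result is feasible for $\mathcal I$ and has $\delta_i=0$ for all $i$, so it is optimal. Every multiplier for $\mathcal I$ makes each of its components minimize the local Lagrangian. Therefore
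\begin{equation}\label{e:global}
F_{\mathcal I}=\textstyle\sum_SF_S,\qquad\ell\in\Lambda_{\mathcal I}\subseteq\Lambda_S.
\end{equation}

\textbf{Step 5: Channel 2.} Here $F_S=\dist(d_S,X_S)$. This value is attained because $X_S$ is closed, and multipliers exist because the $g_i$ are finite. So every $S$ is regular and Step 4 applies.

Since $F_{\mathcal I}=0$, \eqref{e:global} gives $d_S\in X_S$ for the classes $S$ of a recurrent partition. For these classes and for $\mathcal I$, the set $\Lambda_S$ consists of the normals to $X_S$ at $d_S$ of length at most one. As $d_{\mathcal I}\in\ri X_{\mathcal I}$, the function $\ell^Tx$ is constant on $X_{\mathcal I}$, and so $\ell^Tc_{\mathcal I}=0$.

The vector $\ell$ is the projection of $c_S/|S|$ onto $\Lambda_S$, which contains $0$. Hence $|S|\|\ell\|^2\le\ell^Tc_S$. Summing over the classes gives $\ell=0$.

The projection inequality now says that $\nu^Tc_S\le0$ for all $\nu\in\Lambda_S$. That is,
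\[
\nu^Tx_S^\circ\ge\nu^Td_S=\max_{x\in X_S}\nu^Tx.
\]
Since $x_S^\circ\in\ri X_S$, every such $\nu^Tx$ is constant on $X_S$. Thus $d_S\in\ri X_S=\sum_{i\in S}\ri\dom f_i$.

\textbf{Step 6: Channel 1.} By Step 5, all classes of a recurrent partition satisfy Slater's condition. The objective of \eqref{e:prob} has compact sublevel sets on its feasible set. It therefore attains a finite minimum on the subset where every class meets its own demand. So each class has a solution and a multiplier, and Step 4 applies. Here $\ell$ has least norm in $\Lambda_S$, so \eqref{e:global} gives $\ell=\lambda^*$.

\textbf{Step 7: Return to the actual run.} The estimates \eqref{e:node} concern single nodes, so they hold in the original order as well. In particular $\lambda_i\to\lambda^*$, and $x_i\in\dom f_i$ by \eqref{e:prox}. With $\bar\mu=\max_i\mu_{r_i}$, Lemma~\ref{l:mass} gives
\begin{align*}
d_{\mathcal I}-\textstyle\sum_ix_i&=\textstyle\sum_i\omega_iw_i=O(\bar\mu),\\
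\textstyle\sum_if_i(x_i)-F^*&=\textstyle\sum_i\delta_i(x_i)-\lambda^{*T}\sum_i\omega_iw_i=O(\bar\mu).
\end{align*}
The closed convex function $\sum_i\delta_i(x_i)+\|\sum_ix_i-d_{\mathcal I}\|$ is nonnegative and vanishes exactly on the bounded set $\mathcal X^*$. Its sublevel sets are compact and it tends to zero along the run. Hence $\dist(x(k),\mathcal X^*)\to0$.

It remains to count epochs. Let the largest counter lie in a large round $r$. Within $N$ epochs it increases, or all counters become equal to it. Consider the latter case, up to the next tick. The bounds of Step 2 on $V_i$ and $w_i^3$ concern single nodes and so still apply. Thus the dissipation of channels 1 and 2 in this period is $\tO(1)$.

Call an epoch \emph{bad} if it contains a refresh, or if $\|\col(s^1_{\mathcal I},s^2_{\mathcal I})\|>N\epsilon_r/2$ at its end. Recall that $s_{\mathcal I}=\sum_i(1-\omega_i)w_i$ and $\sum_i(1-\omega_i)=0$. Theorem~\ref{t:pass}(b) then shows that there are $\tO(r^{2/5})$ bad epochs.

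In any other epoch, the weighted mean $z=\sigma_r\col(v_{\mathcal I}/N,1)$ of the outputs $w_i^3$ is constant. By Theorem~\ref{t:pass}, the quantity $\sum_i\omega_i\|w_i^3-z\|^2$ shrinks by a fixed factor in that epoch. It is always $O(r^4)$. After $O(\log r)$ consecutive such epochs,
\[
\|w_i^3-z\|\le\epsilon_r/2,\qquad\|v_{\mathcal I}/N\|\le3\epsilon_r/2.
\]
All nodes are then ready, and one of them ticks.

The largest counter therefore increases within $\tO(r^{2/5})\log r=O(r^{1/2})$ epochs. Summing over counter values, all nodes pass round $r$ within $O(r^{5/2})$ epochs. After $n$ epochs, with $n$ large, every $r_i$ is thus at least $n^{1/3}$. This proves \eqref{e:rate}. \endprf

\begin{thebibliography}{99}
\bibitem{su} L. Su, M. Li, V. Gupta, and G. Chesi, ``Distributed resource allocation over time-varying balanced digraphs with discrete-time communication,'' arXiv:1907.13003.
\bibitem{lch} M. Li, G. Chesi, and Y. Hong, ``Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs,'' arXiv:1905.03468.
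\bibitem{lsl} M. Li, L. Su, and T. Liu, ``Distributed optimization with event-triggered communication via input feedforward passivity,'' arXiv:2003.01933.
\bibitem{wulu} X. Wu and J. Lu, ``Fenchel dual gradient methods for distributed convex optimization over time-varying networks,'' arXiv:1708.07620.
\bibitem{falsone} A. Falsone, K. Margellos, S. Garatti, and M. Prandini, ``Dual decomposition for multi-agent distributed optimization with coupling constraints,'' arXiv:1607.00600.
\bibitem{doan} T. T. Doan and C. L. Beck, ``Distributed resource allocation over dynamic networks with uncertainty,'' arXiv:1708.03543.
\bibitem{camisa} A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, ``Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs,'' arXiv:2010.14489.
\bibitem{chai} Y. Chai, Y. Hu, S. Qin, J. Feng, and C. Xu, ``Distributed adaptive event-triggered algorithms for nonsmooth resource allocation optimization over switching topologies.''
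\bibitem{kim} Y.-U. Kim and H.-S. Ahn, ``Distributed optimization with coupled constraints over time-varying digraph,'' arXiv:2604.10422.
\bibitem{lsqw} H. Li, M. Shi, S. Qin, and M. Wang, ``Distributed optimal resource allocation search: A dynamic event-triggered algorithm,'' arXiv:2606.03277.
\bibitem{no} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' arXiv:1303.2289.
\bibitem{ops} A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, ``Fully asynchronous push-sum with growing intercommunication intervals,'' arXiv:1802.08634.
\bibitem{zhu} M. Zhu and S. Mart\'inez, ``On distributed convex optimization under inequality and equality constraints via primal-dual subgradient methods,'' arXiv:1001.2612.
\bibitem{kempe} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003, pp. 482--491.
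\bibitem{pang} C. H. J. Pang, ``A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications,'' arXiv:1809.09516.
\bibitem{maz} A. Mazurkiewicz, ``Distributed enumeration,'' \emph{Information Processing Letters}, vol. 61, pp. 233--239, 1997.
\bibitem{lamport} L. Lamport, ``Time, clocks, and the ordering of events in a distributed system,'' \emph{Communications of the ACM}, vol. 21, pp. 558--565, 1978.
\bibitem{vig} G. Viglietta, ``History trees and their applications,'' arXiv:2404.02673.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{touri} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Transactions on Automatic Control}, vol. 59, pp. 437--448, 2014.
\end{thebibliography}
\end{document}
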